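\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,paralist,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\diam}{{\tt diam}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\head}[1]{\smallskip\noindent{\bf\em #1}}

\title{The Cheapest Data Tree for Synchronous Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jang, Song and Yi proposed to learn a tree-structured graphical model by trading its accuracy against the cost of running inference on it over a physical network of $d$ nodes. Under synchronous message passing, this cost is the hop diameter of the tree times its total weight. We ask which tree lies at the cheap end of the trade-off, and whether it can be computed. We show that its diameter is $O(\log d)$ on every network, and we determine its complexity on tree networks. There it has a fully polynomial-time approximation scheme, while computing it exactly takes time $d^{\Theta(\log d)}$ under the Exponential Time Hypothesis. Under that hypothesis, the problem is therefore neither in P nor NP-hard. With correlated data, learning is NP-hard even when the true dependency tree \emph{equals} the physical network, although it is polynomial when this common tree is a line. Along the way we settle the complexity of the $k$-hop minimum spanning tree problem in tree metrics. It is NP-hard, and the $d^{O(k)}$ algorithm of B\"ohm et al.\ has the optimal order of exponent. In contrast, a $(1+\epsilon)$-approximation takes only $2^{O(k)}(d/\epsilon)^{O(1)}$ time.
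\end{abstract}

\section{Introduction}

When the variables of a graphical model are held by different sensors, each edge of the model becomes a route along which messages travel. Jang, Song and Yi \cite{jsy} therefore add a communication penalty, with weight $\gamma$, to the tree-learning objective of Chow and Liu \cite{cl}. For asynchronous max-product, the penalty is the total weight of the tree, and the trade-off runs from the Chow--Liu tree to the minimum spanning tree of the network. For synchronous max-product, the penalty is also multiplied by the diameter of the tree. They state that this second problem is NP-hard, by a reduction in which both the distribution and the metric are specially designed. They also observe that their heuristic returns star-like trees for large $\gamma$.

One end of the synchronous trade-off is thus left unidentified. \emph{What replaces the minimum spanning tree, and can it be found?} A related question concerns the source of the difficulty. The trade-off in \cite{jsy} is motivated by a mismatch between the data graph and the physical graph. Does learning become easy when there is no mismatch, because the data are independent or because the two graphs are the same tree?

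Our contributions are as follows.

\smallskip
\begin{compactenum}[(a)]
\item We bound the diameter of the optimal tree for every distribution, network and $\gamma$. In particular, the cheapest tree has diameter $O(\log d)$. This order is attained on the uniform line, where the cheapest tree is therefore not a star (Theorem~\ref{thm:diam}).

\item On networks of bounded treewidth, we give a fully polynomial-time approximation scheme (FPTAS) for the cheapest tree. It rests on an inequality that bounds the \emph{product}, over all levels of an optimal tree, of the traffic through a node (Theorem~\ref{thm:alg}).

\item We prove that the minimum spanning tree of depth at most $k$ is NP-hard to find on tree networks, and needs time $d^{\Omega(k)}$ under the Exponential Time Hypothesis (Theorem~\ref{thm:hop}). We deduce that exact learning on tree networks takes time $d^{\Theta(\log d)}$ for independent data, and is NP-hard when the data graph equals the physical graph (Theorems~\ref{thm:cst} and~\ref{thm:match}).
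\end{compactenum}

\subsection{Related Work}

The minimum spanning tree of depth at most $k$, or \emph{$k$-hop MST}, is well studied. In general metrics, Althaus et al.\ \cite{althaus} give an $O(\log d)$-approximation, by solving the problem exactly on hierarchically well-separated trees. Kantor and Peleg \cite{kp} give a constant factor for each fixed $k$. For general edge weights, see the bicriteria algorithms of \cite{marathe,hh}. The closest work to ours is by B\"ohm, Hoeksma, Megow, N\"olke and Simon \cite{bohm}. They solve the problem in polynomial time on paths, and in time $d^{O(k)}$ on trees and graphs of bounded treewidth. This leaves open whether trees admit a polynomial algorithm when $k$ is part of the input, and we know of no earlier hardness result for tree metrics. We show that their exponent is optimal up to a constant, and that it drops to a constant, at the price of a factor $2^{O(k)}$, if an error of $1+\epsilon$ is allowed.

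Dinitz, Elkin and Solomon \cite{des} determine the worst-case trade-off between the depth and the weight of spanning trees in metric spaces. We optimize the product of diameter and weight on a given instance, and we use their lower bound for the line as a tool. Earlier problems with $d^{O(\log d)}$ algorithms and evidence against polynomial ones include dominating set in tournaments \cite{mv} and the VC dimension \cite{py}. We also use three standard devices: heavy paths \cite{st}, Sidon sets \cite{et}, and Rankin's counting trick from number theory.

\section{Model and Preliminary}

\subsection{Model}

\head{Physical graph.} The network $G$ is a connected graph on a set $V$ of $d\ge3$ nodes. Its edges are called \emph{links} and have positive integer costs. The cost $c_{uv}$ of a message from $u$ to $v$ is the shortest-path distance. We write $c(v,W)=\min_{u\in W}c_{uv}$ and $\Phi=\max_{u,v}c_{uv}$, and $M$ is the cost of a minimum spanning tree of $G$. Running times omit factors polynomial in the bit length of the costs.

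\head{Data tree.} Each node holds a binary variable, and $P$ is their true or empirical joint distribution. Let $I_{uv}\ge0$ be the mutual information between $u$ and $v$ under $P$, in nats. A \emph{data tree} $T$ is any tree on $V$; its edges need not be links. Put
\[
I(T)=\sum_{uv\in T}I_{uv},\qquad c(T)=\sum_{uv\in T}c_{uv},\qquad S(T)=\diam(T)\cdot c(T),
\]
where $\diam(T)$ counts edges, and let $I^\star=\max_T I(T)$. In \cite{jsy}, synchronous max-product on $T$ costs $2S(T)$.

\subsection{Goal: The Cheap End of the Trade-off}

\head{Learning problem.} By the Chow--Liu identity \cite{cl}, the synchronous learning problem of \cite{jsy} is, up to an additive constant,
\[
\textbf{CDG-S}:\qquad \min_T\ F_\gamma(T):=I^\star-I(T)+2\gamma S(T).
\]
We define the \emph{cheapest synchronous tree} problem by
\[
\textbf{CST}:\qquad S^\star(G):=\min_T\ S(T).
\]
Since $S$ is integer valued, every solution of {\bf CDG-S} solves {\bf CST} once $2\gamma>I^\star$. If the variables are pairwise independent, the two problems coincide for every $\gamma>0$.

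\head{Trees of bounded depth.} For a root $r$, let $\OPT_k(G,r)$ be the least value of $c(T)$ over data trees of depth at most $k$. We call the problem of finding such a tree {\bf HOP}. A \emph{labeling} is a map $\ell:V\to\{0,\dots,k\}$ that vanishes exactly at $r$, and we put $V_t=\{v:\ell(v)\le t\}$. If every $v\ne r$ picks a parent with a smaller label, we obtain a tree in which depths are at most labels. Hence
\begin{equation}\label{eq:label}
\OPT_k(G,r)=\min_\ell\sum_{v\ne r}c\big(v,V_{\ell(v)-1}\big).
\end{equation}
If $G$ consists of pieces that share only $r$, then $\OPT_k$ is additive over the pieces. Indeed, a node whose parent is in another piece can be attached to $r$ instead.

\head{Known results.} We use the following facts. ETH denotes the Exponential Time Hypothesis.

\smallskip
\begin{compactenum}[(F1)]
\item {\bf HOP} is solvable in polynomial time if $G$ is a path, and in time $d^{O(k)}$ if $G$ has bounded treewidth \cite{bohm}.
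\item On the path with $p$ nodes and unit links, every data tree of depth at most $h<\log_2p$ has cost $\Omega(h\,p^{1+1/h})$ \cite{des}.
\item Deciding whether an $N$-vertex graph has a clique of size $q$ is NP-hard, and W[1]-hard in $q$. Under ETH, it has no algorithm with running time $f(q)N^{o(q)}$ for computable $f$ \cite{chkx,book}.
\item Under ETH, 3-coloring of $\nu$-vertex graphs has no $2^{o(\nu)}$-time algorithm \cite{ipz}.
\end{compactenum}

\section{Structure and Algorithms}

\subsection{Diameter of Optimal Data Trees}

\begin{theorem}[Diameter]\label{thm:diam}
Let $\lambda=1+\log_2d$. For every $G$, $P$ and $\gamma>0$, every solution $T$ of {\bf CDG-S} satisfies
\[
\diam(T)\le\max\Big\{256\lambda,\ 8\sqrt{\lambda I^\star/(\gamma M)}\Big\}.
\]
In particular, every solution of {\bf CST} has diameter at most $256\lambda$. On the path with unit links, every solution of {\bf CST} has diameter $\Omega(\log d)$.
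\end{theorem}

Thus an optimal learner accepts more than logarithmically many rounds of inference only if the available information $I^\star$ exceeds the price $\gamma M\log d$ of that many rounds on a minimum spanning tree.

\head{Proof sketch.} Along each heavy path of $T$, let every $s$-th node skip $s$ levels. This at most doubles the weight and loses at most a $1/s$ fraction of the information. It divides the diameter by $s$, up to an additive $O(s\log d)$. The full proof is in Appendix~\ref{app:diam}.

\subsection{Algorithm for Tree-like Networks}

\begin{theorem}[Approximation scheme]\label{thm:alg}
Let $G$ have treewidth at most a fixed constant, and let $0<\epsilon\le1$.
\begin{compactenum}[(a)]
\item {\bf HOP} can be solved exactly in time $2^{O(k)}(d\Phi)^{O(1)}$. A tree of depth at most $k$ and cost at most $(1+\epsilon)\OPT_k$ can be found in time
\[
\min\big\{2^{O(k)}(d/\epsilon)^{O(1)},\ (d/\epsilon)^{O(\log 2k)}\big\}.
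\]
\item {\bf CST} can be approximated within $1+\epsilon$ in time $(d/\epsilon)^{O(1)}$, and solved exactly in time $\min\{(d\Phi)^{O(1)},\,d^{O(\log d)}\}$.
\end{compactenum}
\end{theorem}

If messages are charged by hop count, then $\Phi<d$ and part (b) gives an exact polynomial algorithm. For arbitrary data, the approximate tree in (b) satisfies $F_\gamma(T)\le(1+\epsilon)\min F_\gamma+I^\star$. It is therefore a $(1+2\epsilon)$-approximation for {\bf CDG-S} whenever $\gamma M\ge I^\star/\epsilon$. The algorithm for {\bf CST} has three steps.

\smallskip
\begin{compactenum}
\item[\bf S0.] Enumerate the center of the tree (a node or a pair of nodes) and a depth $k\le128\lambda$. Merge the center into a root.
\item[\bf S1.] Round the link costs. Solve {\bf HOP} by a dynamic program that records, for each level, the net number of routes through the nodes of a separator.
\item[\bf S2.] Return the candidate with the least $S(T)$.
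\end{compactenum}

\head{Proof sketch.} Let $n_j$ count the nodes of depth $j$ whose route to their parent passes through a given node $z$. A priori there are $d^{\Theta(k)}$ vectors $(n_j)$. However, heavy traffic at deep levels would make it profitable to move $z$ closer to the root. This exchange gives $\prod_j(1+n_j)\le2d\Phi$, where $j$ runs up to the depth of $z$. Only $2^{O(k)}(d\Phi)^2$ vectors satisfy that inequality. By Theorem~\ref{thm:diam}, $2^{O(k)}$ is polynomial in $d$. The full proof is in Appendix~\ref{app:alg}.

\section{Hardness on Tree Networks}

\subsection{Prescribed Depth}

\begin{theorem}[Hardness of {\bf HOP}]\label{thm:hop}
When $G$ is a tree, {\bf HOP} is NP-hard, and W[1]-hard in $k$. Under ETH, it has no algorithm with running time $f(k)d^{o(k)}$ for computable $f$.
\end{theorem}

\head{Proof sketch.} We place zones along a line at geometrically decreasing distances from its end $o$. An optimal tree must have exactly one node of depth $i$ in zone $i$, and the offset $x_i$ of this node acts as a variable. A branch attached at $o$ can either connect once to a shallow level or twice to deeper levels. It then contributes $\min\{x_i,\theta+x_{i+1}+x_j\}$ to the cost. Such terms generate concave functions of sums and differences of variables, while branches inside a zone generate convex functions of one variable. The parallelogram law cancels their curvature and leaves the constraints of a clique instance. The full proof is in Appendix~\ref{app:hop}.

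\subsection{Independent Data}

\begin{theorem}[Hardness of {\bf CST}]\label{thm:cst}
Under ETH, no algorithm solves {\bf CST} on tree networks in time $d^{o(\log d)}$, even if the link costs have $O(\log^2d)$ bits.
\end{theorem}

This matches Theorem~\ref{thm:alg}(b). The upper bound there also excludes NP-hardness under ETH, since satisfiability would otherwise have a quasi-polynomial algorithm.

\head{Proof sketch.} In {\bf CST} the depth is chosen by the optimizer, so the network itself must enforce it. An expensive uniform line with $2^{O(k)}$ nodes fixes the depth, and gluing many copies of the instance at the root fixes the center. We then apply Theorem~\ref{thm:hop} with $k=\Theta(\log d)$. The full proof is in Appendix~\ref{app:cst}.

\subsection{Data Graph Equal to the Physical Graph}

Call an instance \emph{matched} if $G$ is a tree and $P$ is a tree distribution with data graph $G$, specified by its marginals on the links. In the asynchronous problem, $G$ itself is then optimal for every $\gamma$, because it both maximizes $I(T)$ and minimizes $c(T)$.

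\begin{theorem}[Matched instances]\label{thm:match}
{\bf CDG-S} is NP-hard on matched instances. If $G$ is a path, a matched instance can be solved with polynomially many arithmetic operations on $\gamma$, $c_{uv}$ and $I_{uv}$.
\end{theorem}

\head{Proof sketch.} Two strongly correlated paths fix the depth and the center with only $2k$ extra nodes, so the reduction becomes polynomial. On a line, the data-processing inequality permits an interval recursion. The full proof is in Appendix~\ref{app:match}.

\section{Conclusion}

The synchronous trade-off of \cite{jsy} ends at a tree of at most logarithmic diameter. On tree networks, this tree has an FPTAS and, under ETH, exact complexity $d^{\Theta(\log d)}$. Exact learning is hard even when the data graph and the physical graph agree. We have not optimized the exponents of the FPTAS, which are too large for practical use. We leave open whether matched instances admit an approximation scheme for every $\gamma$, and whether {\bf HOP} on trees admits a polynomial-time one for every $k$.

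\begin{small}
\begin{thebibliography}{99}
\bibitem{jsy} H. Jang, H. Song, and Y. Yi. Learning data dependency with communication cost. arXiv:1804.10942, 2018.
\bibitem{cl} C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 14(3), 1968.
\bibitem{althaus} E. Althaus, S. Funke, S. Har-Peled, J. K\"onemann, E. A. Ramos, and M. Skutella. Approximating $k$-hop minimum-spanning trees. \emph{Oper. Res. Lett.}, 33(2):115--120, 2005.
\bibitem{kp} E. Kantor and D. Peleg. Approximate hierarchical facility location and applications to the bounded depth Steiner tree and range assignment problems. \emph{J. Discrete Algorithms}, 7(3), 2009.
\bibitem{marathe} M. V. Marathe, R. Ravi, R. Sundaram, S. S. Ravi, D. J. Rosenkrantz, and H. B. Hunt III. Bicriteria network design problems. \emph{J. Algorithms}, 28(1), 1998.
\bibitem{hh} D. E. Hershkowitz and R. Z. Huang. Simple length-constrained minimum spanning trees. arXiv:2410.08170, 2024.
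\bibitem{bohm} M. B\"ohm, R. Hoeksma, N. Megow, L. N\"olke, and B. Simon. On hop-constrained Steiner trees in tree-like metrics. \emph{SIAM J. Discrete Math.}, 36(2):1249--1273, 2022.
\bibitem{des} Y. Dinitz, M. Elkin, and S. Solomon. Shallow, low, and light trees, and tight lower bounds for Euclidean spanners. In \emph{Proc. FOCS}, 2008. arXiv:0801.3581.
\bibitem{mv} N. Megiddo and U. Vishkin. On finding a minimum dominating set in a tournament. \emph{Theoret. Comput. Sci.}, 61, 1988.
\bibitem{py} C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{J. Comput. System Sci.}, 53(2), 1996.
\bibitem{st} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.}, 26(3), 1983.
\bibitem{et} P. Erd\H{o}s and P. Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.}, 16, 1941.
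\bibitem{chkx} J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. System Sci.}, 72(8), 2006.
\bibitem{book} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63(4), 2001.
\end{thebibliography}
\end{small}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:diam}}\label{app:diam}

\begin{lemma}\label{lem:express}
For every data tree $T$ of diameter $\Delta$ and every integer $s\ge2$, there is a data tree $T'$ with
\[
c(T')\le2c(T),\qquad I(T')\ge(1-1/s)I(T),\qquad \diam(T')\le\Delta/s+4s\lambda.
\]
\end{lemma}

\begin{proof}
Root $T$ at a center, so that its depth is at most $(\Delta+1)/2$. Joining each internal node to a child with a largest subtree partitions $V$ into heavy paths. A path to the root meets at most $\lambda$ of them, because the subtree size at least doubles at each change.

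Fix $a\in\{0,\dots,s-1\}$. On each heavy path $v_0,v_1,\dots$, listed from the top, give every $v_j$ with $j\ge1$ and $j\equiv a\pmod s$ the new parent $v_{\max\{0,j-s\}}$. The new edges span edge-disjoint paths of $T$, so the triangle inequality gives $c(T')\le2c(T)$. Each edge of $T$ is removed for at most one value of $a$, so some $a$ loses at most $I(T)/s$.

In $T'$, the node $v_j$ reaches $v_0$ in at most $j/s+s$ steps, and leaves its heavy path in one more. Hence $T'$ has depth at most $(\Delta+1)/(2s)+(s+1)\lambda$. Twice this is at most $\Delta/s+4s\lambda$.
\end{proof}

Let $T$ be optimal, with diameter $\Delta\ge256\lambda$. Take $s=\lfloor\Delta/(32\lambda)\rfloor$, so that $s\ge8$ and $s\ge\Delta/(64\lambda)$. Lemma~\ref{lem:express} gives $\diam(T')\le\Delta/4$, and so $S(T')\le S(T)/2$. Since $F_\gamma(T)\le F_\gamma(T')$,
\[
\gamma\Delta M\le\gamma S(T)\le I(T)-I(T')\le I^\star/s\le64\lambda I^\star/\Delta .
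\]
This is the stated bound. Independent data give the bound for {\bf CST}.

On the unit path with $p$ nodes, recursive halving gives a tree rooted at an end, with depth $O(\log p)$ and cost $O(p\log p)$. On the other hand, let $h=(\log_2p)/x$ with $x>1$. By (F2), any tree of depth at most $h$ has
\begin{equation}\label{eq:line}
h\cdot c(T)=\Omega\big(2^xx^{-2}\,p\log^2p\big).
\end{equation}
An optimal tree has $S(T)=O(p\log^2p)$, so $x=O(1)$ and its diameter is $\Omega(\log p)$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\head{Traffic through a node.} Let $T$ be optimal for {\bf HOP}, and let $\ell(v)$ be the depth of $v$. For each $v\ne r$, fix a shortest path in $G$ from $v$ to its parent, called the \emph{route} of $v$. For $1\le j\le\ell(z)$, let $n_j(z)$ count the nodes of depth $j$ whose route contains $z$. The next lemma holds in every network.

\begin{lemma}\label{lem:load}
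Every $z\ne r$ satisfies $\prod_{j=1}^{\ell(z)}(1+n_j(z))\le2d\Phi$.
\end{lemma}

\begin{proof}
Write $m=\ell(z)$ and $n_j=n_j(z)$. For $1\le j\le m$, let $\delta_j=c(z,V_{j-1})\in[1,\Phi]$ and $W_j=\sum_{i=j}^m n_i\delta_i$.

Fix $j<m$. Attach $z$ to its nearest node in $V_{j-1}$. Attach to $z$ every other node of depth in $\{j+1,\dots,m\}$ whose route contains $z$. If we relabel $z$ by $j$, every parent has a smaller label than its child, so the new tree is feasible. The new edge of $z$ costs $\delta_j$. Each node $v\neq z$ of depth $i$ that was moved saves the distance from $z$ to its old parent, which is at least $\delta_i$. The node $z$ is itself counted in $n_m$, and deleting its old edge saves at least $\delta_m$. Optimality thus gives $W_{j+1}\le\delta_j$, and therefore
\[
W_j=W_{j+1}+n_j\delta_j\ge(1+n_j)W_{j+1}.
\]
Finally, $W_m\ge n_m\ge(1+n_m)/2$ and $W_1\le d\Phi$.
\end{proof}

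Let $\mathcal B=\{x\in\mathbb Z^k:\prod_j(1+|x_j|)\le2d\Phi\}$. For $\alpha>1$,
\[
|\mathcal B|\le\sum_{x\in\mathbb Z^k}\Big(\frac{2d\Phi}{\prod_j(1+|x_j|)}\Big)^\alpha=(2d\Phi)^\alpha\Big(1+2\sum_{m\ge2}m^{-\alpha}\Big)^k.
\]
The last sum is below $0.65$ for $\alpha=2$, and below $0.65/k$ for $\alpha=2+\log_2k$. Hence
\begin{equation}\label{eq:count}
|\mathcal B|\le\min\big\{3^k(2d\Phi)^2,\ 4(2d\Phi)^{2+\log_2k}\big\}.
\end{equation}
The set $\mathcal B$ can be listed by extending prefixes one coordinate at a time.

\head{Flow formulation.} Orient the links arbitrarily. A \emph{flow solution} consists of a labeling $\ell$ and a vector $f_e\in\mathbb Z^k$ on each link $e$, subject to the following condition. At each node $z$, the net outflow of coordinate $j$ is $0$ for $j<\ell(z)$ and $1$ for $j=\ell(z)$. Coordinates $j>\ell(z)$ are unconstrained. Link $e$ is charged its cost times $\|f_e\|_1$.

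Every flow solution yields a feasible tree of no greater cost. To see this, decompose coordinate $j$ into paths and cycles. Each node with label $j$ starts a path that ends at a node of negative net outflow. That node has label less than $j$, and we take it as the parent.

Conversely, take the optimal tree $T$ and send one unit of coordinate $\ell(v)$ along the route of each $v$. This is a flow solution of cost at most $c(T)$, and it has two further properties.

\smallskip
\begin{compactenum}[(i)]
\item \emph{Every $f_e$ lies in $\mathcal B$.} If the route of a node $v$ of depth $j$ traverses a link from $z$ to $z'$, then $\ell(z)\ge j$. Otherwise $z$ would be a cheaper parent for $v$. Let $z^*$ be an endpoint of $e$ with the larger label. Then $f_{e,j}=0$ for $j>\ell(z^*)$, and $|f_{e,j}|\le n_j(z^*)$ otherwise. Now apply Lemma~\ref{lem:load}.
\item \emph{For every node $z$ and every subset of its links, the net outflow over that subset lies in $\mathcal B$ once the coordinates $j>\ell(z)$ are set to zero.} Indeed, each route enters and leaves $z$ at most once, so coordinate $j$ has absolute value at most $n_j(z)$.
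\end{compactenum}

\head{Dynamic program.} Take a nice tree decomposition of constant width $\tau$ in which every link is introduced once and the root bag is empty \cite[Ch.~7]{book}. A state gives each node $z$ of a bag a label and a vector in $\mathcal B$. The vector is the net outflow of $z$ over the links introduced so far, truncated as in (ii). We store the least cost found for each state. The transitions are as follows.

\smallskip
\begin{compactitem}
\item Introducing a node chooses its label and gives it the zero vector.
\item Introducing a link $e$ chooses $f_e\in\mathcal B$, pays for it, and updates both endpoints.
\item Forgetting a node checks its outflow condition.
\item A join combines two states with equal labels by adding their vectors and costs.
\end{compactitem}

\smallskip\noindent
Transitions that leave $\mathcal B$ are discarded. Every completed computation is a flow solution. By (i) and (ii), the solution obtained from $T$ is never discarded. The program therefore finds an optimal tree, in time $(k|\mathcal B|)^{O(\tau)}d^{O(1)}$. With \eqref{eq:count}, this proves the exact bound in (a).

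\head{Rounding.} Divide the link costs by $\delta=\epsilon M/d^2$ and round them up. In the original units, each distance grows by at most $d\delta$. The cost of a tree thus grows by at most $d^2\delta=\epsilon M\le\epsilon\,\OPT_k$. All original distances are at most $M$, so the rounded instance has $\Phi\le2d^2/\epsilon$. The two bounds in \eqref{eq:count} now give the rest of (a).

\head{From {\bf HOP} to {\bf CST}.} A tree of diameter $2k$ has depth $k$ from its center. A tree $T$ of diameter $2k+1$ has a central edge $ab$. Identify $a$ and $b$ in $G$ and take the merged node as the root; this raises the treewidth by at most one. Then $T$ becomes a tree of depth $k$ and cost at most $c(T)-c_{ab}$.

Conversely, take a tree of depth at most $k$ in the merged network. Attach directly to the root every node whose route passes through the root, which raises neither cost nor depth. Then attach each child of the root to the nearer of $a$ and $b$, and add the edge $ab$. The result has diameter at most $2k+1$, and the cost has grown by at most $c_{ab}$.

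By Theorem~\ref{thm:diam}, it suffices to try all centers and all $k\le128\lambda$. Part (a) then gives the FPTAS and the bound $(d\Phi)^{O(1)}$, and (F1) gives the bound $d^{O(\log d)}$. \qed

\subsection{Proof of Theorem~\ref{thm:hop}}\label{app:hop}

The theorem follows from (F3) and the next lemma with $k=2q+2$.

\begin{lemma}\label{lem:red}
Let $H$ be a graph on $N$ vertices, and let $2\le q\le N$ and $k\ge2q+2$. In time $(kN)^{O(1)}$, one can construct a tree network $A$, a leaf $r$ of $A$, and a threshold, such that $\OPT_k(A,r)$ is at most the threshold if and only if $H$ has a clique of size $q$. The link costs have $O(q\log N)$ bits, and each is at most $N^{O(1)}$ times the cost of the link at $r$.
\end{lemma}

\begin{proof}
\head{Step 1: Encoding the clique.} Let the vertices of $H$ be $0,\dots,N-1$. Put $\sigma(v)=2Nv^2+v$ and $D=2N^3$. The sum $\sigma(u)+\sigma(v)$ determines $u+v$ and $u^2+v^2$, and hence the multiset $\{u,v\}$. Let $Y$ be the image of $\sigma$, and let $E=\{\sigma(u)+\sigma(v):uv\text{ is an edge of }H\}$. For $y\in\{0,\dots,D\}^q$, define
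\[
\Pi(y)=\sum_a\mathbf 1[y_a\notin Y]+\sum_{a<b}\mathbf 1[y_a+y_b\notin E].
\]
Then $\min\Pi=0$ if $H$ has a $q$-clique, and $\min\Pi\ge1$ otherwise.

Put $K=2q+1$. Let $x_{2a}=y_a$ for $1\le a\le q$, and let $x_i=0$ for the other $i\in\{0,\dots,K\}$. We use two kinds of terms, with integers $z$ and $\theta$:
\begin{align*}
\text{unary:}\quad&|x_{2a}-z|,&&0\le z\le D;\\
\text{ternary:}\quad&\min\{x_i,\ \theta+x_{i+1}+x_j\},&&1\le i,\ \ i+2\le j\le2q,\ \ |\theta|\le2D.
\end{align*}
We claim that $2\Pi$ is, up to a constant, a sum of $N^{O(1)}$ such terms. By the parallelogram law,
\[
\Pi(y)=\sum_a\phi(y_a)-\sum_{a<b}(y_a-y_b)^2-\sum_{a<b}\psi(y_a+y_b),
\]
where $\phi(t)=2(q-1)t^2+\mathbf 1[t\notin Y]$ and $\psi(t)=t^2-\mathbf 1[t\notin E]$. The functions $\phi$, $t^2$ and $\psi$ have nonnegative integer second differences $m_\theta$. On its integer range, each therefore equals $\sum_\theta m_\theta(t-\theta)_+$ plus an affine function with integer coefficients. Moreover,
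\begin{align*}
2(y_a-\theta)_+&=|x_{2a}-\theta|+y_a-\theta,\\
-(y_a-y_b-\theta)_+&=\min\{x_{2a},\ \theta+x_{2a+1}+x_{2b}\}-y_a,\\
-(y_a+y_b-\theta)_+&=\min\{x_{2a-1},\ -\theta+x_{2a}+x_{2b}\}-(y_a+y_b-\theta).
\end{align*}
So $2\Pi$ is a sum of terms plus an affine function with integer coefficients of size $N^{O(1)}$. Up to a constant, that function is a sum of copies of $|x_{2a}-0|=y_a$ and $|x_{2a}-D|=D-y_a$. This proves the claim.

Repeat each term $qD^2$ times. The resulting list sums to $C_0+2qD^2\,\Pi(y)$ for a known constant $C_0$. Let it contain $g$ ternary terms and $g'$ unary terms.

\head{Step 2: The core and its clients.} Set
\[
B=8g+16,\qquad R=8D+qD^2+(g'+BK)D,\qquad R_i=RB^{K-i}\quad(0\le i\le K).
\]
Zone $Z_i$ is the set of integers $\{R_i,\dots,R_i+D\}$ if $i\in\{2,4,\dots,2q\}$, and $\{R_i\}$ otherwise. The \emph{spine} is the path through $o=0$ and all zone points in increasing order, with differences as link costs. The root is $r=R_0$. For each ternary term $(i,j,\theta)$, attach a leaf $w$ to $o$ by a link of cost
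\[
L_w=R_i-R_{i+1}-R_j+\theta .
\]
The spine and these leaves form the \emph{core}. The leaf $w$ and the nodes of $Z_i$ have \emph{rank} $i$, and $o$ has rank $K+1$. Since $B\ge16$ and $R\ge8D$, a node of rank $i\le K$ is at distance between $R_i/2$ and $2R_i$ from $o$. Also, every link leaving $Z_i$ costs at least $R_i/2$.

Under a labeling of the core, each $v\ne r$ \emph{pays} $c(v,V_{\ell(v)-1})$, as in \eqref{eq:label}. A \emph{client} of type $t$ placed at a core node $v$ pays $c(v,V_t)$. We place the following clients:

\smallskip
\begin{compactitem}
\item for each unary term $|x_i-z|$, one client of type $i$ at $R_i+z$;
\item for each $1\le i\le K$, a total of $B$ \emph{anchor} clients of type $i$, half at each end of $Z_i$;
\item at the leaf of each ternary term $(i,j,\theta)$, two clients, of types $i+1$ and $j+1$.
\end{compactitem}

\smallskip\noindent
The first two kinds are \emph{zone clients}. Let $\Gamma$ be the least total payment of nodes and clients over all labelings of the core.

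\head{Step 3: Canonical labelings.} Given $y$, call $r_i=R_i+x_i$ the \emph{hub} of $Z_i$. Give it label $i$, give the rest of $Z_i$ label $i+1$, and give $o$ label $K+1$. Hub $i\ge1$ pays at most $r_{i-1}-r_i$ and $o$ pays at most $r_K$, for a total of $R_0$. The other zone nodes pay at most $qD^2$ in total. Each zone client pays at most its distance to the hub of its zone. For the anchors, these distances sum to $qBD/2$.

Consider the leaf $w$ of a term $(i,j,\theta)$. With label $i+1$, it and its two clients pay at most $L_w+r_i$. With label $j+1$, they pay at most $2L_w+r_{i+1}+r_j$. We choose the label that gives the smaller bound, which is
\[
Q_w(y)=L_w+R_i+\min\{x_i,\ \theta+x_{i+1}+x_j\}.
\]
Summing, we obtain
\begin{equation}\label{eq:upper}
\Gamma\le C_1+2qD^2\,\Pi(y)+qD^2,
\end{equation}
where $C_1=C_0+R_0+qBD/2+\sum_w(L_w+R_{\mathrm{rank}(w)})$.

\head{Step 4: Optimal labelings have hubs.} Fix an optimal labeling and put $\rho_t=c(o,V_t)$, which is nonincreasing in $t$. Consider again the leaf $w$ of a term $(i,j,\theta)$. Whenever $w\notin V_t$, we have $c(w,V_t)=L_w+\rho_t$. So $w$ and its clients pay at least
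\[
\begin{cases}
L_w+\rho_i&\text{if }\ell(w)\le i+1,\\
2L_w+\rho_{i+1}+\rho_j&\text{if }i+1<\ell(w)\le j+1,\\
3L_w+\rho_{i+1}&\text{if }\ell(w)>j+1.
\end{cases}
\]
Since $L_w\ge2R_j\ge r_j$, the following holds for every $y$ and $\delta\ge0$:
\begin{equation}\label{eq:leaf}
\text{if $\rho_t\ge r_t-\delta$ for all $t\le K$, they pay at least $Q_w(y)-2\delta$.}
\end{equation}
We prove the following statement by induction on $i=0,\dots,K$:
\begin{center}
$(\mathrm H_i)$\quad exactly one node of rank at least $i$ has label at most $i$, and it lies in $Z_i$.
\end{center}
Call this node hub $i$. Statement $(\mathrm H_0)$ is immediate. Under $(\mathrm H_i)$, hub $i$ is the nearest member of $V_i$ to every node of rank at least $i$. Indeed, it is within distance $4R_i$ of such a node, whereas nodes of smaller rank are at distance at least $R_{i-1}/2-2R_i\ge6R_i$.

Assume $(\mathrm H_0),\dots,(\mathrm H_{i-1})$. Then hub $t<i$ has label exactly $t$, and no node of rank at least $i$ has label below $i$. Choose $y$ so that $r_0,\dots,r_{i-1}$ are these hubs. We compare the optimal labeling with the bounds of Step 3 for this $y$.

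\smallskip
\begin{compactitem}
\item Hubs $1,\dots,i-1$ and the zone clients of type less than $i$ pay exactly their bounds from Step 3.
\item We have $\rho_t=r_t$ for $t<i$, and $\rho_t\ge0\ge r_t-2R_i$ for $t\ge i$. By \eqref{eq:leaf}, each leaf of rank less than $i$ pays, with its clients, at least $Q_w(y)-4R_i$.
\item The remaining bounds from Step 3 are as follows. Hubs $i,\dots,K$ and $o$ contribute $r_{i-1}$. Each leaf of rank at least $i$ contributes $Q_w(y)\le4R_i$. The non-hub zone nodes and the remaining zone clients contribute at most $qD^2+(g'+BK)D\le R_i$.
\end{compactitem}

\smallskip\noindent
Let $J$ be the set of nodes with rank at least $i$ and label $i$. Let $X$ be the total payment of $J$ and of the anchors of type $i$. None of these payments occurs in the first two items, so optimality gives
\begin{equation}\label{eq:X}
X\le r_{i-1}+(4g+1)R_i.
\end{equation}
Each node of $J$ pays at least $\rho_{i-1}-2R_i=r_{i-1}-2R_i$. If $(\mathrm H_i)$ fails, there are three cases.

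\smallskip
\begin{compactitem}
\item If $|J|\ge2$, then $X\ge2r_{i-1}-4R_i\ge r_{i-1}+(B-4)R_i$.
\item If $J$ is one node outside $Z_i$, then each anchor pays at least $R_i/2$. Thus $X\ge r_{i-1}+(B/2-2)R_i$.
\item If $J$ is empty, then each anchor pays at least $R_{i-1}/2-2R_i\ge R_{i-1}/4$. Thus $X\ge4R_{i-1}\ge r_{i-1}+2BR_i$.
\end{compactitem}

\smallskip\noindent
Since $B=8g+16$, each case contradicts \eqref{eq:X}. This completes the induction.

The hubs now define a vector $y$ with $\rho_t=r_t$ for all $t\le K$. The hubs and the zone clients pay exactly their bounds from Step 3. The node $o$ pays at least $r_K$, since no other node is closer to it. By \eqref{eq:leaf}, each leaf pays, with its clients, at least $Q_w(y)$. Hence $\Gamma\ge C_1+2qD^2\,\Pi(y)$. Together with \eqref{eq:upper}, this shows that $H$ has a $q$-clique if and only if $\Gamma\le C_1+qD^2$.

\head{Step 5: Replacing clients by paths.} Let $\Lambda=(4g+3)R_0$. Step 3 gives $\Gamma\le R_0+4gR_0+R<\Lambda$. Replace each client of type $t$ at $v$ by a path of $k-t\ge1$ new nodes hanging from $v$, with all $k-t$ new links of cost $\Lambda$. This is the tree $A$. Let $m$ be the number of new links. We claim that
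\[
\OPT_k(A,r)=m\Lambda+\Gamma .
\]
For the upper bound, take an optimal labeling of the core. Keep each new path, and attach its first node to the nearest core node in $V_t$.

For the lower bound, let $T$ be optimal. Since $A$ is a tree, $c(T)$ is the sum, over links, of the link cost times the number of edges of $T$ that cross the link. Every link is crossed and $c(T)<(m+1)\Lambda$, so every new link is crossed exactly once.

Let $p_1,\dots,p_s$ be a new path, listed outwards. Exactly one edge of $T$ leaves $\{p_h,\dots,p_s\}$, so this set is connected in $T$. For $h<s$, the edge leaving $\{p_{h+1},\dots,p_s\}$ must therefore end at $p_h$, and the edge leaving $\{p_h,\dots,p_s\}$ must start at $p_h$. Thus $T$ contains the path, joined to the rest by a single edge at $p_1$. The other end of this edge is a core node, since otherwise two paths would form a component of $T$. That core node has depth at most $k-s=t$. The depths in $T$ therefore label the core with total payment at most $c(T)-m\Lambda$, which proves the claim.

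The threshold is $m\Lambda+C_1+qD^2$. The link at $r$ costs at least $R_0/2$, every link costs at most $\Lambda$, and $R_0=N^{O(q)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cst}}\label{app:cst}

We reduce a clique instance $(H,q)$ on $N$ vertices to {\bf CST} on a tree with $(2^qN)^{O(1)}$ nodes.

\head{Fixing the depth.} Let $b(h)$ be $\OPT_h$ for the unit path with $p$ nodes, rooted at an end. Let $k\le p$ be the smallest minimizer of $h\,b(h)$ over $h\ge1$. By (F1), it can be computed in time $p^{O(1)}$. The minimum is $O(p\log^2p)$, so \eqref{eq:line} gives $k=\Omega(\log p)$. Start from $p=2^q$ and double $p$ until $k\ge2q+2$. Then $p=2^{O(q)}$.

Let $A$ be the network of Lemma~\ref{lem:red} for this $k$, and let $a$ be the cost of its link at $r$. Let $U$ be $|V(A)|^2$ times its largest link cost. Then $\OPT_h(A,r)<U$ for all $h\ge1$, and $a\le U\le(kN)^{O(1)}a$.

Put $U'=(k+1)U$. Form $A'$ by attaching two pieces to $A$ at $r$: a leaf whose link costs $U'$, and a path with $p$ nodes (including $r$) whose links cost $kU'$. By additivity,
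\[
b'(h):=\OPT_h(A',r)=\OPT_h(A,r)+U'+kU'\,b(h).
\]
For $h>k$, we get $h\,b'(h)-k\,b'(k)\ge U'-kU$. For $h<k$, integrality gives $h\,b(h)\ge k\,b(k)+1$, so the same difference is at least $kU'-(k-1)U'-kU$. In both cases,
\begin{equation}\label{eq:gap}
h\,b'(h)\ge k\,b'(k)+U\qquad(h\ne k).
\end{equation}
In particular, $b'(k-1)-b'(k)\ge b'(k)/(k-1)\ge U\ge a$.

\head{Fixing the center.} Let $G$ consist of $m$ copies of $A'$ glued at $r$, where
\[
m=2+\big\lceil4k\,(U+U'+kU'b(k))/a\big\rceil .
\]
Then $m=(2^qN)^{O(1)}$ and $(m-2)a\ge4k\,b'(k)$. We claim that
\begin{equation}\label{eq:Sstar}
S^\star(G)=2km\,b'(k).
\end{equation}
The upper bound follows by using an optimal tree of depth at most $k$ in each copy.

For the lower bound, let $T$ have diameter $\Delta$ and put $h=\lfloor\Delta/2\rfloor$. Orient $T$ towards its one or two central nodes, and let every other node pay for the edge to its parent. Call a copy \emph{ordinary} if none of its nodes other than $r$ is central. In an ordinary copy, consider the nodes other than $r$, and redirect to $r$ each of their parent edges that leaves the copy. This does not raise the cost, and gives a tree on the copy of depth at most $h$. These nodes therefore pay at least $b'(h)$ in $T$. There are three cases.

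\smallskip
\begin{compactitem}
\item Suppose $\Delta\ne2k$. Then $\Delta\,b'(h)\ge2k\,b'(k)+U$. This follows from \eqref{eq:gap} if $h\ne k$, and from $b'(k)\ge U$ if $\Delta=2k+1$. At least $m-2$ copies are ordinary, so $S(T)\ge(m-2)(2k\,b'(k)+U)\ge2km\,b'(k)$.
\item Suppose $\Delta=2k$ and the center is $r$. All copies are ordinary, so $c(T)\ge m\,b'(k)$.
\item Suppose $\Delta=2k$ and the center is $z\ne r$. If a node other than $r$ in an ordinary copy has parent $z$, the redirection saves $c_{rz}\ge a$. If none does, the redirected tree has depth at most $k-1$. Either way, the copy pays at least $b'(k)+a$. Hence $c(T)\ge(m-1)(b'(k)+a)\ge m\,b'(k)$.
\end{compactitem}

\smallskip\noindent
This proves \eqref{eq:Sstar}. So $S^\star(G)$ determines $\OPT_k(A,r)$ and decides the clique instance.

\head{Running time.} Given a 3-coloring instance on $\nu$ vertices, split the vertices into $q=\lceil\sqrt\nu\,\rceil$ groups of size at most $q$. Let $H$ have one vertex for each proper coloring of each group, and join compatible colorings of different groups. Then $N\le q3^q$, and the $q$-cliques of $H$ correspond to the proper 3-colorings. If $N<q$, there are none. Otherwise, the network $G$ has $d=2^{\Theta(q)}$ nodes and is built in time $2^{O(q)}$. Its costs have $O(q^2)=O(\log^2d)$ bits. An algorithm with running time $d^{o(\log d)}$ would thus decide 3-coloring in time $2^{o(q^2)}=2^{o(\nu)}$, contrary to (F4). \qed

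\subsection{Proof of Theorem~\ref{thm:match}}\label{app:match}

\head{Trees.} Let $(A,r,k)$ be an instance of {\bf HOP} on a tree, with $k\le|V(A)|$. Let $U$ be $|V(A)|^2$ times the largest link cost, so that $\OPT_k(A,r)<U$. Form $G$ by attaching at $r$ two paths, each with $k$ new nodes and links of cost $U$. Call these $2k$ links \emph{strong}. With $d$ and $M$ referring to $G$, put $\gamma=1/(128d^2M)$ and $\eta=\gamma/d$. Every data tree has $S(T)\le d^2M$, so $2\gamma S(T)\le1/64$. Also, $d\eta^2<\gamma<1/64$.

Let $P$ be the tree distribution on $G$ with uniform marginals, correlation $1/2$ on the strong links, and correlation $\eta$ on the others. Its data graph is $G$, and correlations multiply along paths. Two uniform bits with correlation $\xi\geq0$ have mutual information
\[
\iota(\xi)=\sum_{j\ge1}\frac{\xi^{2j}}{2j(2j-1)}\in[\xi^2/2,\ \xi^2].
\]
Thus $\iota$ is increasing, and $\iota(1/2)-\iota(1/4)\ge1/16$.

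A data tree has at most $2k$ edges among the $2k+1$ endpoints of the strong links. Each of its other edges has information at most $\eta^2$. Put $I_0=2k\,\iota(1/2)$. If $T$ contains all strong links, then $I_0\le I(T)\le I_0+d\eta^2$. If not, then $I(T)\le I_0-1/16+d\eta^2$. Hence every solution of {\bf CDG-S} contains all strong links. Since $S$ is integer valued and $d\eta^2<2\gamma$, it also minimizes $S$ among the trees that do.

Such a tree has diameter at least $2k$. If its diameter is exactly $2k$, its center is $r$, and by additivity the least possible value of $S$ is $2k(2kU+\OPT_k(A,r))$. If its diameter is larger, then $S\ge(2k+1)2kU=2k(2kU+U)$, which is greater. So a solution of {\bf CDG-S} reveals $\OPT_k(A,r)$, which is NP-hard to compute by Lemma~\ref{lem:red}.

\head{Paths.} We use an interval recursion, in the spirit of the path algorithm of \cite{bohm}. Number the nodes $1,\dots,d$ along $G$. For $\Delta\in\{2,\dots,d-1\}$, put $\omega_{uv}=2\gamma\Delta c_{uv}-I_{uv}$. Every tree of diameter at most $\Delta$ satisfies $F_\gamma(T)\le I^\star+\sum_{uv\in T}\omega_{uv}$, with equality if its diameter is $\Delta$. It therefore suffices, for each $\Delta$, to minimize the total $\omega$-weight over such trees.

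Enumerate the center, which is one node for even $\Delta$ and one edge for odd $\Delta$. Give its nodes label $0$. The other nodes receive labels in $\{1,\dots,k\}$, where $k=\lfloor\Delta/2\rfloor$, and each picks a parent of smaller label. By the data-processing inequality, $\omega_{uv}$ does not decrease as $u$ moves away from $v$ on either side. So a best parent for $v$ is the nearest node of smaller label on its left or on its right.

Add sentinels $0$ and $d+1$, with label $0$ and infinite $\omega$. Let $f_h(u,v)$ be the least total weight of the parent edges of the nodes strictly between $u$ and $v$, given that these nodes have labels at least $h$ and that $u,v$ have labels below $h$. Listing the nodes of label $h$ gives
\[
f_h(u,v)=\min_{u=z_0<\dots<z_s=v}\ \sum_{0<i<s}\min\{\omega_{uz_i},\omega_{z_iv}\}+\sum_{i=1}^sf_{h+1}(z_{i-1},z_i).
\]
Here $f_{k+1}(u,v)$ is $0$ if $v=u+1$, and infinite otherwise. Each entry is a shortest-path computation in an acyclic graph. The optimum for the chosen center is the sum of $f_1$ over consecutive nodes of label $0$, plus the weight of the central edge if there is one. \qed

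\end{document}
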